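# The $\pi^2/6$ Pathway over Infinitely Many Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey and Donoho showed that, for exponential families and a *fixed* number $G$ of generations, estimators retrained on synthetic data approach a Gaussian process as the batch size $n$ grows. In that process the *augment* workflow inflates variance by at most $\pi^2/6$. Model collapse, however, concerns large $G$, and later guarantees for general likelihood models still require $n$ to grow with $G$.

We prove a finite-sample expansion for smooth M-estimators in general parametric models, with arbitrary weights on past batches and only $2+\epsilon$ moments. Its error is of order $Q_G/n$, where $Q_G$ is computed from the workflow alone. For *augment*, $Q_G$ is bounded, and the $\pi^2/6$ law holds **simultaneously for all generations, including $G=\infty$**. This conclusion extends to nonsmooth estimators such as the median. For *discard*, the Gaussian approximation holds when $G=o(n)$. For *augment-subsample*, whose long-run variance Dey and Donoho left open, the variance factor increases to $\pi^2/2-2$, and under an exponential moment the approximation holds when $\log G=o(\sqrt n)$. An exponential family example shows that both ranges are sharp.

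## 1 Introduction

A generative model trained on the output of its predecessors inherits their errors. The resulting deterioration is known as *model collapse* (Shumailov et al., 2024), and its severity depends on which data are kept. The *discard* workflow trains on the newest batch alone, and its risk grows linearly with the generation count. The *augment* workflow trains on every batch produced so far. For linear regression, Gerstgrasser et al. (2024) found that *augment* multiplies the risk by at most $\pi^2/6$.

Dey and Donoho (2024, Theorem 5.1) explained this constant through a Gaussian limit process shared by exponential family models. They first send $n\to\infty$ with $G$ fixed, and then examine the limit for large $G$. An experimenter faces the opposite order: the real sample is given, and retraining continues. The order matters, because a nonlinear estimator makes a small second-order error at each generation and passes it on.

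**Question 1:** *For one large sample size $n$, does the augment workflow obey the $\pi^2/6$ law at every generation?*

The Gaussian process is also meant to rank workflows before any training is done. To use such a ranking, one must know how long it stays correct.

**Question 2:** *Can we read off from a workflow the number of generations over which its Gaussian process is accurate?*

We answer both questions affirmatively.

## 2 Related works and our contributions

### 2.1 Prior works

Results covering all generations are available for estimators with a closed form. These include least squares (Gerstgrasser et al., 2024; Ott, 2026) and sample means and covariances (Kazdan et al., 2024; Amin et al., 2026; Turgeman and Tirer, 2026). Fong and Yiu (2024) prove limit theorems for gradient updates that are exact martingales by construction. An estimator refitted on the whole corpus usually has neither property.

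For such estimators, the closest results are the following.

- Dey and Donoho (2024) obtain the exact limit law for fixed $G$. Wu, Zhou and Su (2026) treat M-estimators in networks of interacting models, also taking the large-sample limit first.
- Barzilai and Shamir (2025) bound the error of the maximum likelihood estimator under *augment* by a multiple of $n^{-1/2}$. They assume sub-Gaussian scores and bounded second and third derivatives. At a fixed confidence level they need $n\gtrsim\log^4G$.
- Jin and Yu (2026) prove asymptotic normality under *augment* for the high-dimensional Bradley–Terry–Luce model. They allow polynomially many generations, and their remainder carries a factor $\log G$.

The last two papers expand around a martingale of scores evaluated at the generating parameters, and we use the same idea. Xu, He and Cheng (2025) observed that estimator bias accelerates collapse. This is the mechanism behind our sharpness example.

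### 2.2 Our contributions

Theorem 5.1 replaces the fixed-$G$ limit by an expansion whose constants depend on neither $n$, $G$ nor the workflow. The model need not be an exponential family. For the three workflows compared by Dey and Donoho, it gives the following.

| Workflow | Variance factor $v_G$ | Gaussian approximation holds for |
|---|---|---|
| *discard* | $G$ | $G=o(n)$, sharp |
| *augment-subsample* | $3\sum_{g\le G}g^{-2}-2$ | $\log G=o(\sqrt n)$, sharp |
| *augment* | $\sum_{g\le G}g^{-2}$ | all $G\le\infty$ at once |

In fixed dimension, the last row removes Barzilai and Shamir's condition linking $n$ to $G$, weakens their assumptions, and identifies the limit law of the entire trajectory. To our knowledge, the three ranges and the middle variance factor are new at this generality.

We do not track dependence on the dimension or give exponential confidence bounds. For fixed $G$, Dey and Donoho allow more general random weights and any asymptotically linear estimator. Section 3.3 shows that asymptotic linearity alone cannot suffice for unbounded $G$.

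## 3 Background

### 3.1 Notations

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_q$ for $L^q$ norms, and $Pf=\int f\,dP$. The function $z\mapsto\psi(z,\theta)$ is abbreviated to $\psi(\theta)$. The harmonic number $\sum_{g\le k}1/g$ is $H_k$. Constants $C$ may change from line to line, but never depend on $n$, the generation or the workflow. All functions and selections are assumed measurable.

### 3.2 Preliminaries

**The general workflow.** Fix a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$, a true parameter $\theta_0$, and an estimating function $\psi(z,\theta)\in\mathbb R^d$. Set $\hat\theta_0=\theta_0$, so that the first batch is real. At generation $k=1,2,\dots$:

1. Draw $Z_{k,1},\dots,Z_{k,n}$ iid from $P_{\hat\theta_{k-1}}$, conditionally on the past.
2. Using a deterministic probability vector $(p_{k,g})_{g\le k}$, form the weighted corpus
$$\mathbb C_k=\sum_{g\le k}p_{k,g}\,\frac1n\sum_{i\le n}\delta_{Z_{g,i}}.$$
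3. Form a training measure $\mathbb T_k$ in one of three prespecified ways:
   - take $\mathbb T_k=\mathbb C_k$, and put $\rho_k=0$;
   - take the empirical measure of $n$ draws from $\mathbb C_k$ with replacement, and put $\rho_k=1$;
   - if $p_{k,g}\equiv1/k$, do the same without replacement, and put $\rho_k=1-1/k$.

   The sampled indices are independent of everything drawn before them.
4. Obtain $\hat\theta_k$ by solving $\Psi_k(\theta):=\mathbb T_k\psi(\theta)=0$.

The workflow may depend on $n$.

**Mixing workflows.** We call a workflow *mixing* if batch $k$ receives a share $\gamma_k\in[0,1]$ and the previous corpus receives the rest, with $\gamma_1=1$. Thus
$$p_{k,g}=\gamma_g\prod_{g<l\le k}(1-\gamma_l).$$
*Discard* has $\gamma_k=1$ and *augment* has $\gamma_k=1/k$, both with $\rho_k=0$. *Augment-subsample* has $\gamma_k=1/k$ and samples without replacement.

### 3.3 Assumptions

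Let $U\subset\Theta$ be a closed ball of positive radius centered at $\theta_0$.

**Assumption 1.** On $U$, $\psi(z,\cdot)$ is differentiable, $|\psi|$ and $|\nabla\psi|$ are at most $F(z)$, and $\nabla\psi(z,\cdot)$ is $F(z)$-Lipschitz. For some $m>2$, $\sup_{t\in U}P_tF^m<\infty$.

**Assumption 2.** For $t\in U$, $P_t\psi(t)=0$. The matrix $A(t)=-P_t\nabla\psi(t)$ is invertible and Lipschitz on $U$. The covariance
$$V(t)=A(t)^{-1}P_t[\psi(t)\psi(t)^\top]A(t)^{-\top}$$
is continuous at $\theta_0$. We write $V=V(\theta_0)$.

**Assumption 3.** One of the following holds.

1. $\Theta$ is convex, $\psi=-\nabla_\theta L$ for a loss $L$ convex in $\theta$, and $\hat\theta_k$ minimizes $\mathbb T_kL$.
2. $\hat\theta_k$ is a zero of $\Psi_k$ nearest to $\hat\theta_{k-1}$.

When no such point exists, $\hat\theta_k\in\Theta$ is arbitrary.

**Comments on assumptions.** The second option in Assumption 3 is a convention for picking the consistent root. Barzilai and Shamir use a similar one.

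Asymptotic linearity at each fixed generation could not replace these assumptions. In the $N(\theta,1)$ model under *augment*, let $\hat\theta_k$ be $\lambda=n/(n+1)$ times the pooled mean. This estimator is asymptotically linear for every fixed $k$. The expected pooled mean satisfies $\mu_{k+1}=\mu_k(k+\lambda)/(k+1)$. Hence $\mathbb E\hat\theta_k\to0$ as $k\to\infty$, for every $n$ and every $\theta_0$.

## 4 Comparison of Workflows and Statistical Efficiency

For a sequence $x$ with $x_0=0$, define
$$(\Pi x)_k=\sum_{g\le k}p_{k,g}x_{g-1}.$$
The triangular system $x=\Pi x+u$ has a unique solution
$$x_G=(\Gamma u)_G=\sum_{k\le G}\Gamma_{G,k}u_k,$$
where $\Gamma_{G,k}\ge0$ and $\Gamma_{G,G}=1$. Let $\zeta_g,\zeta'_g$ be iid $N(0,V)$. The Gaussian process of the workflow is
$$W_0=0,\qquad W_k=\sum_{g\le k}p_{k,g}(W_{g-1}+\zeta_g)+\sqrt{\rho_k}\,\zeta_k'.$$
This is Dey and Donoho's parameter process, written as a recursion. With $c_{G,g}=\sum_{k=g}^G\Gamma_{G,k}p_{k,g}$, we have $W_G\sim N(0,v_GV)$, where
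$$v_G=\sum_{g\le G}c_{G,g}^2+\sum_{k\le G}\Gamma_{G,k}^2\rho_k .$$
Whenever the Gaussian approximation holds, the asymptotic efficiency of $\hat\theta_G$ relative to $\hat\theta_1$ is $1/v_G$.

A second number will control the accuracy of that approximation. Define the *drift index*
$$Q_G=\sum_{k\le G}\Gamma_{G,k}\Big(\sum_{g\le k}p_{k,g}c_{k,g}+\rho_k+h_k\Big),$$
where, with $0/0=0$,
$$h_k=\max_gp_{k,g}+\sum_{g\le k}\frac{p_{k,g}^2}{p_{k,1}+\dots+p_{k,g}}.$$
Neither $v_G$ nor $Q_G$ involves the statistical model.

## 5 Main results

### 5.1 Main Theorem

Given a small radius $\delta$, we define a linear process $y$ together with a stopping time $\tau$. Put $\chi_k=1\{\tau\ge k\}$. Let $t_k=\hat\theta_{k-1}$ if $\chi_k=1$ and $t_k=\theta_0$ otherwise, and let $\bar t_k=\sum_gp_{k,g}t_g$. Set
$$\mathbb G_kf=\chi_k\Big(\frac1n\sum_if(Z_{k,i})-P_{t_k}f\Big),\qquad \mathbb S_kf=\chi_k(\mathbb T_kf-\mathbb C_kf),$$
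$$\xi_k=A(t_k)^{-1}\mathbb G_k\psi(t_k),\qquad \nu_k=A(\bar t_k)^{-1}\mathbb S_k\psi(\bar t_k),$$
$$y_G=\sum_{g\le G}c_{G,g}\xi_g+\sum_{k\le G}\Gamma_{G,k}\nu_k .$$
Finally, $\tau$ is the first $k\ge1$ at which
$$\Psi_k(\hat\theta_k)\ne0,\quad\text{or}\quad|\hat\theta_k-\theta_0|>\delta,\quad\text{or}\quad|y_k|>\delta/8.$$
The definition is recursive, since $\chi_k$ depends only on earlier generations. The variables $\xi_1,\nu_1,\xi_2,\nu_2,\dots$ are martingale differences.

**Theorem 5.1.** *Suppose Assumptions 1–3 hold, and fix $1<q<m/2$. There are $\delta,C>0$ such that the following hold for every workflow.*

**(a)** *For all $n$ and $G$,*
$$\big\|(\hat\theta_G-\theta_0-y_G)\,1\{\tau>G\}\big\|_q\le C\,\frac{Q_G}{n}.$$

**(b)** *For all $n$ and $G$,*
$$\mathbb P(\tau\le G)\le C\sum_{k\le G}(Q_k/n)^q .$$
*For a mixing workflow without subsampling, the bound improves to $C(Q_G/n)^q$. For augment-subsample it improves to $C(Q_G/n)^q+CGe^{-n/C}$, provided that*
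$$\sup_{t\in U}P_te^{\lambda F}<\infty\quad\text{for some }\lambda>0.\tag{E}$$

**(c)** *Let $n\to\infty$ and $G=G(n)$, with $\mathbb P(\tau\le G)\to0$ and $\max_{k\le G}Q_k=o(n)$. If $Q_G^2=o(nv_G)$, then*
$$\sqrt{n/v_G}\,(\hat\theta_G-\theta_0)\xrightarrow{d}N(0,V).$$
*More generally, take a fixed number of generations $G_j=G_j(n)\le G$, each with $Q_{G_j}^2=o(nv_{G_j})$. The Prokhorov distance between the laws of $\big(\sqrt{n/v_{G_j}}(\hat\theta_{G_j}-\theta_0)\big)_j$ and $\big(W_{G_j}/\sqrt{v_{G_j}}\big)_j$ tends to zero.*

**Remark.**

1. The condition $Q_G^2=o(nv_G)$ says that the drift $Q_G/n$ is small next to the standard error $\sqrt{v_G/n}$.
2. We always have $v_G\ge c_{G,1}^2=1$. All conditions in (c) are therefore automatic for fixed $G$.
3. Suppose Assumption 1 holds for every $m$. Then the first two conditions in (c) hold for any workflow with $G\le n^K$ and $\max_{k\le G}Q_k\le n^{1-\epsilon}$, for fixed $K,\epsilon>0$.

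### 5.2 Implication on estimation

For a large class of workflows, the Gaussian process is accurate for as long as the error it predicts is small.

**Lemma 5.2 (Mixing workflows, including *discard*).** *Suppose Assumptions 1–3 hold. For a mixing workflow with nonincreasing $\gamma_k$ and no subsampling,*
$$v_G=\sum_{g\le G}\gamma_g^2,\qquad Q_G\le7v_G.$$
*Hence $\sqrt{n/v_G}(\hat\theta_G-\theta_0)\xrightarrow{d}N(0,V)$ whenever $v_G=o(n)$. For discard, this is the range $G=o(n)$.*

The next result answers Question 1.

**Lemma 5.3 (*Augment* workflow).** *Under Assumptions 1–3,*
$$\mathbb P(\tau<\infty)\le Cn^{-q},\qquad \Big\|\sup_{G<\tau}\Big|\hat\theta_G-\theta_0-\sum_{g\le G}\frac{\xi_g}{g}\Big|\Big\|_q\le\frac Cn .$$
*Almost surely on $\{\tau=\infty\}$, the limit $\hat\theta_\infty=\lim_G\hat\theta_G$ exists. As $n\to\infty$,*
$$\big(\sqrt n(\hat\theta_G-\theta_0)\big)_{G\ge1}\xrightarrow{d}\Big(\sum_{g\le G}\frac{\zeta_g}g\Big)_{G\ge1}\tag{1}$$
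*in the space of convergent sequences with the supremum norm. In particular,*
$$\sqrt n(\hat\theta_\infty-\theta_0)\xrightarrow{d}N\Big(0,\frac{\pi^2}6V\Big).$$

In the last two displays, the left side is set to zero on the event, of vanishing probability, that $\hat\theta_G$ fails to converge.

Dey and Donoho simulated *augment-subsample* and left open whether its variance stays bounded. It does, and it has a closed form.

**Lemma 5.4 (*Augment-subsample* workflow).** *For this workflow,*
$$v_G=3\sum_{g\le G}\frac1{g^2}-2\ \uparrow\ \frac{\pi^2}2-2\approx2.935,\qquad Q_G\le H_G+12.$$
*Under Assumptions 1–3 and* (E)*, $\sqrt{n/v_G}(\hat\theta_G-\theta_0)\xrightarrow{d}N(0,V)$ whenever $\log G=o(\sqrt n)$.*

For *augment*, smoothness of the loss can be replaced by conditions in the style of Huber (1967).

**Theorem 5.5 (Nonsmooth losses).** *Let $\Theta$ be open and convex, and let $L(z,\cdot)$ be finite and convex. Run augment, with $\hat\theta_k$ a minimizer of $\mathbb C_kL$ whenever one exists. Let $-\psi(z,\theta)$ be a subgradient of $L(z,\cdot)$. Let $\omega(z;\theta,s)$ be the diameter of the set of all subgradients at points within distance $s$ of $\theta$. Suppose that, for $t,\theta$ near $\theta_0$ and small $s$:*

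1. *$P_t\psi(\theta)=A(t-\theta)+o(|t-\theta|)$ as $(t,\theta)\to(\theta_0,\theta_0)$, with $A$ positive definite;*
2. *$P_t\omega(\cdot;\theta,s)+P_t\omega(\cdot;\theta,s)^2\le Cs$;*
3. *$P_t|\psi(t)|^m\le C$ for some $m>2$, and $A^{-1}P_t[\psi(t)\psi(t)^\top]A^{-1}\to V$ as $t\to\theta_0$.*

*Then $\hat\theta_\infty$ exists with probability tending to one, and* (1) *holds.*

### 5.3 Implication on prediction

**Lemma 5.6.** *Suppose Assumptions 1–3 hold. Let $\mathcal R$ be a bounded excess risk satisfying $\mathcal R(\theta)=(\theta-\theta_0)^\top B(\theta-\theta_0)+o(|\theta-\theta_0|^2)$, with $\operatorname{Tr}(BV)>0$. Under augment,*
$$\sup_{G\ge1}\Big|\frac{\mathbb E\mathcal R(\hat\theta_G)}{\mathbb E\mathcal R(\hat\theta_1)}-\sum_{g\le G}\frac1{g^2}\Big|\to0,
\qquad\text{so}\qquad
\lim_{n\to\infty}\sup_{G\ge1}\frac{\mathbb E\mathcal R(\hat\theta_G)}{\mathbb E\mathcal R(\hat\theta_1)}=\frac{\pi^2}6 .$$

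This applies to squared error, and to Kullback–Leibler loss in regular models, truncated at any fixed level. Some truncation is needed because an estimator such as the logistic MLE fails to exist with positive probability.

### 5.4 Implication on computation and comparison

The restrictions on $G$ in Lemmas 5.2 and 5.4 cannot be relaxed in general, even within Dey and Donoho's class of models.

**Lemma 5.7 (Sharpness).** *There is a one-parameter exponential family with a quadratic loss, satisfying Assumptions 1–3 and* (E)*, for which $V=3/2$ and the following hold for every $s\in(0,\infty)$.*

1. *Under discard, if $G/n\to s$, then $\sqrt{n/G}\,(\hat\theta_G-\theta_0)\xrightarrow{d}N(\sqrt s/4,\,V)$.*
2. *Under augment-subsample, if $(\log G)/\sqrt n\to s$, then $\sqrt n(\hat\theta_G-\theta_0)\xrightarrow{d}N\big(s/4,\,(\pi^2/2-2)V\big)$.*

Since $s$ is arbitrary, in this example *augment-subsample* has
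$$\sup_Gn\,\mathbb E\min(|\hat\theta_G-\theta_0|^2,1)\to\infty,$$
although its Gaussian process has bounded variance. Under *augment*, the same quantity tends to $V\pi^2/6$. A long-run comparison of workflows should therefore compute $Q_G$ as well as $v_G$.

## 6 Examples

### 6.1 Linear and Logistic Models

Let the features have a fixed law with $\mathbb Exx^\top$ nonsingular. Least squares satisfies Assumptions 1–3 if $\mathbb E|x|^6<\infty$ and the noise is independent of $x$, with a fixed centered law having three moments. Logistic regression satisfies them if $\mathbb E|x|^7<\infty$, with $F=C(1+|x|^3)$ and $m=7/3$.

### 6.2 Smooth Likelihood Models

Consider Barzilai and Shamir's setting: the score is uniformly sub-Gaussian, the second and third derivatives of the log-density are bounded on $U$, and the Fisher information is nonsingular. One can choose $F$ with $F(z)\le|\psi(z,t)|+C$ for all $t\in U$, so Assumption 1 holds for every $m$. The map $t\mapsto P_t$ is Lipschitz in total variation, so $A(t)$ is Lipschitz, and $V(t)=A(t)^{-1}$. Lemma 5.3 therefore applies. The Cauchy location model is an example outside the exponential families.

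### 6.3 The Median

Take a location family whose density $f$ is bounded, and is positive and continuous at its median $0$. For $L=|z-\theta|$ we have $A=2f(0)$ and $\omega\le2\cdot1\{|z-\theta|\le s\}$. Theorem 5.5 shows that $\sqrt n(\hat\theta_\infty-\theta_0)$ has limiting variance $\pi^2/(24f(0)^2)$.

## 7 On the proof of Theorem 5.1

**Motivation.** Dey and Donoho transfer a limit law from an all-real reference corpus by contiguity. That route is unavailable for unbounded $G$. A parameter error of order $n^{-1/2}$ is eventually detectable from $nG$ synthetic points.

**Proof architecture.** We expand each batch around the parameter that generated it. This gives
$$\hat\theta_k=\bar t_k+\text{noise}+r_k.$$
Up to an explicit stochastic term, $r_k$ is bounded by the *disagreement* $\sum_gp_{k,g}|\hat\theta_k-\hat\theta_{g-1}|^2$ between the new model and its sources. An energy identity then bounds the accumulated disagreement by that of the linear process, plus a small multiple of the accumulated remainder. The latter is absorbed.

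This absorption is adapted from small-data estimates for equations with quadratic gradient growth, such as Tevzadze's (2008). The stochastic term is handled by an inequality of the offset type used by Rakhlin and Sridharan (2014).

**Intuition.** Under *augment*, late models agree with one another far more closely than they agree with the truth, so their second-order errors have a finite total effect. Subsampling renews a disagreement of order $1/n$ at each generation. Generation $k$ has influence $1/(k+1)$ on the future, so these errors can add up to order $(\log G)/n$.

## 8 Discussion

For the *augment* workflow, the $\pi^2/6$ law does not depend on the order in which $n$ and $G$ grow. For other workflows the order can matter, and the drift index gives a range of generations in which it does not. We have proved this range sharp for *discard* and *augment-subsample*, in the worst case over models. Particular estimators may remain Gaussian for longer. Growing dimension, data-dependent weights and misspecified models are not treated here.

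## Appendix A. Proof of Theorem 5.1

### A.1 Setting the stage

Translate so that $\theta_0=0$. Multiply $\psi$ by $A(0)^{-1}$, so that $A(0)=I$. This changes neither its zeros nor $\xi_k,\nu_k$. Take $\delta\le1/2$ with $3\delta$ smaller than the radius of $U$. Constants in $O(\cdot)$, and the constant $C_0$ below, do not depend on $\delta$. Let $\mathcal F_k$ contain everything up to the end of generation $k$.

We use Doob's maximal inequality and two moment inequalities for martingale differences $d_j$ (Hall and Heyde, 1980, Theorems 2.10 and 2.12):
$$\Big\|\sum d_j\Big\|_m^2\le C\sum\|d_j\|_m^2,\tag{Burkholder}$$
$$\mathbb E\Big|\sum d_j\Big|^m\le C\,\mathbb E\Big(\sum\mathbb E(|d_j|^2\mid\text{past})\Big)^{m/2}+C\sum\mathbb E|d_j|^m.\tag{Rosenthal}$$
We also use Theorem 4 of Hoeffding (1963). It says that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

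Let $|f|\le CF$, where $f$ may depend on whatever precedes the relevant draw. Applying these facts conditionally gives
$$\mathbb E(|\mathbb G_gf|^m\mid\mathcal F_{g-1})\le Cn^{-m/2},\qquad\|\mathbb S_kf\|_m^2\le C\rho_k/n.\tag{2}$$
For the second bound, note that $\mathbb E\chi_k\mathbb C_kF^m\le C$ because $\chi_k\le\chi_g$ for $g\le k$. Also, either $\mathbb S_k=0$ or $\rho_k\ge1/2$.

Put $\varphi=(\psi(0),\nabla\psi(0),F)$ and
$$N_k=\Big|\sum_gp_{k,g}\mathbb G_g\varphi\Big|+|\mathbb S_k\varphi|.$$
By (2) and Burkholder's inequality,
$$\|y_k\|_m^2\le Cv_k/n,\qquad\|N_k\|_m^2\le C(h_k+\rho_k)/n.\tag{3}$$

### A.2 An energy identity and an offset inequality

For a sequence with $x_0=0$, define its disagreement
$$e_k(x)=\sum_gp_{k,g}|x_k-x_{g-1}|^2.$$
If $x=\Gamma u$, expanding the square gives
$$e_k(x)+|x_k|^2-(\Pi|x|^2)_k=2\langle x_k,u_k\rangle.$$
Applying $\Gamma$ yields the energy identity
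$$(\Gamma e(x))_G+|x_G|^2=2\sum_k\Gamma_{G,k}\langle x_k,u_k\rangle.\tag{4}$$

Let $w$ be the process $W$ with $d=1$ and $V=1$. Taking expectations in (4),
$$(\Gamma\,\mathbb Ee(w))_G+v_G=2\sum_k\Gamma_{G,k}\Big(\sum_gp_{k,g}c_{k,g}+\rho_k\Big)\le2Q_G.$$
Burkholder's inequality and (2) give $\|y_k-y_j\|_m^2\le(C/n)\,\mathbb E(w_k-w_j)^2$. Consequently,
$$v_G\le2Q_G,\qquad\|(\Gamma e(y))_G\|_q\le CQ_G/n.\tag{5}$$

**Lemma A.1.** *Let $(p_g)_{g\le k}$ be a probability vector with partial sums $\pi_g$, and put $h=\max_gp_g+\sum_gp_g^2/\pi_g$. Let $\varepsilon_g$ be real martingale differences with $\mathbb E(|\varepsilon_g|^m\mid\mathcal F_{g-1})\le\sigma^m$. Let $x_g$ be real, bounded and $\mathcal F_{g-1}$-measurable. There is a random variable $f\ge0$ with $\|f\|_q\le C\sigma^2h$ such that, simultaneously for all real $x$,*
$$\Big|\sum_gp_g\varepsilon_g(x-x_g)\Big|\le2\sum_gp_g(x-x_g)^2+f .$$

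*Proof.* Delete the indices with $p_g=0$. Let $\bar x_g$ and $\bar\varepsilon_g$ be the $p$-weighted means of the first $g$ terms. For $g\ge2$, put
$$a_g=p_g\pi_{g-1}/\pi_g,\qquad d_g=x_g-\bar x_{g-1},\qquad S_g=\sum_{2\le j\le g}a_jd_j^2.$$
Write $S=S_k$ and $M=\sum_{g\ge2}a_g\varepsilon_gd_g$, with empty sums equal to zero. The usual updating formulas for a weighted variance and covariance give
$$\sum_gp_g(x-x_g)^2=(x-\bar x_k)^2+S,$$
$$\sum_gp_g\varepsilon_g(x-x_g)=\bar\varepsilon_k(x-\bar x_k)-M+\sum_{g\ge2}a_g\bar\varepsilon_{g-1}d_g .$$
The claimed inequality therefore holds with
$$f=\bar\varepsilon_k^2+\sum_{g\ge2}a_g\bar\varepsilon_{g-1}^2+(|M|-S)_+ .$$

By Burkholder's inequality, $\|\bar\varepsilon_g^2\|_q\le C\sigma^2\pi_g^{-2}\sum_{j\le g}p_j^2$. Also $a_g/\pi_{g-1}^2=1/\pi_{g-1}-1/\pi_g$. After telescoping, the first two terms of $f$ have total $L^q$ norm at most $C\sigma^2\sum_jp_j^2/\pi_j$.

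For the last term, put $\kappa=\sigma^2\max_gp_g$ and
$$M^\lambda=\sum_ga_g\varepsilon_gd_g1\{S_g\le\lambda\}.$$
The indicators are predictable, and $\sum_g(a_gd_g)^21\{S_g\le\lambda\}\le\lambda\max_gp_g$. Rosenthal's inequality gives $\mathbb E|M^\lambda|^m\le C(\kappa\lambda)^{m/2}$.

Suppose $|M|>S+z$ with $z>0$, and choose $j\ge0$ with $2^jz\le S+z<2^{j+1}z$. Then $|M^{2^{j+1}z}|>2^jz$. Hence
$$\mathbb P(|M|-S>z)\le C\sum_{j\ge0}\frac{(\kappa2^{j+1}z)^{m/2}}{(2^jz)^m}\le C(\kappa/z)^{m/2}.$$
Since $q<m/2$, it follows that $\|(|M|-S)_+\|_q\le C\kappa$. ∎

### A.3 The remainder in one generation

Let $\eta_k=\sum_gp_{k,g}\xi_g+\nu_k$, so that $y=\Gamma\eta$. For $k<\tau$, define
$$r_k=\hat\theta_k-\bar t_k-\eta_k,\qquad R_k=\hat\theta_k-y_k.$$
Then $R_k=(\Gamma r)_k$ and $|R_k|\le2\delta$.

**Lemma A.2.** *There are a constant $C_0$ and random variables $f_k\ge0$ with $\|f_k\|_q\le C(h_k+\rho_k)/n$ such that*
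$$|r_k|\le C_0\,e_k(\hat\theta)+f_k\qquad\text{on }\{k<\tau\}.$$

*Proof.* Work on $\{k<\tau\}$. Write $\theta=\hat\theta_k$, $p_g=p_{k,g}$, $\Delta_g=\theta-t_g$, and $e=e_k(\hat\theta)=\sum_gp_g|\Delta_g|^2$. Expanding batch $g$ around $t_g$ gives
$$\mathbb C_k\psi(\theta)=\sum_gp_g\big[A(t_g)(\xi_g-\Delta_g)+(\mathbb G_g\nabla\psi(t_g))\Delta_g\big]+O\Big(\sum_gp_g(P_{t_g}F+\mathbb G_gF)|\Delta_g|^2\Big).$$
Since $A$ is Lipschitz,
$$\mathbb C_k\psi(\theta)=A(\theta)\Big[\sum_gp_g\xi_g-(\theta-\bar t_k)\Big]+O(e+|T_1|+|T_2|+|T_3|),\tag{6}$$
where
$$T_1=\sum_gp_g(A(\theta)-A(t_g))\xi_g,\qquad T_2=\sum_gp_g(\mathbb G_g\nabla\psi(t_g))\Delta_g,\qquad T_3=\sum_gp_g(\mathbb G_gF)|\Delta_g|^2 .$$

In $T_3$, substitute $|\Delta_g|^2=(|\theta|^2-|t_g|^2)-2\langle t_g,\Delta_g\rangle$. Each coordinate of each $T_i$ is then a sum of boundedly many terms of the form
$$\sum_gp_g\varepsilon_g\big(\ell(\theta)-\ell(t_g)\big).$$
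Here $\ell$ is an entry of $A(\cdot)$, a coordinate, or $|\cdot|^2$, so it is Lipschitz on $U$. By (2), the $\varepsilon_g$ satisfy the hypothesis of Lemma A.1 with $\sigma=C/\sqrt n$. That lemma holds for all $x$ at once, so we may take $x=\ell(\theta)$. Thus
$$|T_1|+|T_2|+|T_3|\le Ce+f_k',\qquad\|f_k'\|_q\le Ch_k/n.$$

Next, expand the subsampling term around $\bar t_k$:
$$\mathbb S_k\psi(\theta)=A(\bar t_k)\nu_k+(\mathbb S_k\nabla\psi(\bar t_k))(\theta-\bar t_k)+O\big((\mathbb T_kF+\mathbb C_kF)|\theta-\bar t_k|^2\big).$$
We have $\mathbb T_kF+\mathbb C_kF\le C(1+N_k)$ and $|\theta-\bar t_k|^2\le e\le1$. Therefore
$$\mathbb S_k\psi(\theta)=A(\theta)\nu_k+O\big(e+|\nu_k|^2+|\mathbb S_k\nabla\psi(\bar t_k)|^2+N_k^2\big).\tag{7}$$

The left sides of (6) and (7) add up to $\Psi_k(\theta)=0$. Multiply their sum by $A(\theta)^{-1}$ and apply (2) and (3). ∎

### A.4 Proof of part (a)

Require $\delta\le1/(32C_0)$, and let $G<\tau$. Identity (4), applied to $R$, gives
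$$(\Gamma e(R))_G\le4\delta\,(\Gamma|r|)_G.$$
Since $e_k(\hat\theta)\le2e_k(R)+2e_k(y)$, Lemma A.2 yields
$$(\Gamma|r|)_G\le8C_0\delta\,(\Gamma|r|)_G+\big(\Gamma[2C_0e(y)+f]\big)_G .$$
Define $\Lambda=2\Gamma[2C_0e(y)+f]$. Absorbing the first term on the right and using (5), we obtain
$$|R_G|\le(\Gamma|r|)_G\le\Lambda_G\ \text{ on }\{G<\tau\},\qquad\|\Lambda_G\|_q\le CQ_G/n.\tag{8}$$
This proves (a).

### A.5 Proof of part (b)

**Existence of the next estimate.** Suppose $\tau\ge k$, $N_k\le\delta^2$ and $|\bar t_k|\le\delta/4$. For $|t|\le\delta$, Taylor's formula gives
$$P_t\psi(0)=t+O(\delta^2),\qquad P_t\nabla\psi(0)=-I+O(\delta).$$
Hence $\Psi_k(0)=\bar t_k+O(\delta^2)$, and $\nabla\Psi_k=-I+O(\delta)$ on the ball of radius $3\delta$.

For small $\delta$, the map $\theta\mapsto\theta+\Psi_k(\theta)$ is therefore $\frac12$-Lipschitz on that ball, and $|\Psi_k(0)|\le\delta/2$. It maps the ball of radius $\delta$ into itself. So $\Psi_k$ has a zero of norm at most $\delta$, and no other zero of norm at most $3\delta$.

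Either option in Assumption 3 selects this zero. For the first, the set of minimizers is convex. For the second, $|\hat\theta_{k-1}|\le\delta$.

Expanding $\mathbb S_k\psi(\bar t_k)$ around $0$ also shows that $N_k\le\delta^2$ implies $|\nu_k|=O(\delta^2)\le\delta/16$. We now fix $\delta$ small enough for all these requirements.

**General workflows.** On $\{\tau\ge k\}$, (8) gives
$$|\bar t_k|\le|(\Pi y)_k|+|(\Pi R)_k|\le\delta/8+(\Pi\Lambda)_k.$$
Consequently,
$$\{\tau=k\}\subset\{|y_k|>\delta/8\}\cup\{N_k>\delta^2\}\cup\{(\Pi\Lambda)_k>\delta/8\}.\tag{9}$$
We have $(\Pi\Lambda)_k\le\Lambda_k$ and $h_k+\rho_k\le Q_k$. Markov's inequality with (3), (5) and (8) gives $\mathbb P(\tau=k)\le C(Q_k/n)^q$. Now sum over $k$.

**Mixing workflows.** Here $(\Pi x)_{k+1}=(\Pi x)_k+\gamma_{k+1}(x_k-(\Pi x)_k)$ and $\gamma_{k+1}p_{k,g}=p_{k,g}-p_{k+1,g}$. These identities give
$$\Gamma_{G,k}=\gamma_{k+1}\quad(k<G),\qquad c_{G,g}=\gamma_g.\tag{10}$$
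We use three facts.

- By (10), $(\Pi\Lambda)_k$ is nondecreasing in $k$, so it is at most $\Lambda_G$ for $k\le G$.
- By (10), $y_k-\nu_k=\sum_{g\le k}\gamma_g\xi_g+\sum_{j<k}\gamma_{j+1}\nu_j$ is a martingale in $k$.
- The product $\prod_{g<l\le k}(1-\gamma_l)$ is nondecreasing in $g$ and at most one. Summation by parts gives
$$\Big|\sum_gp_{k,g}\mathbb G_g\varphi\Big|\le2\max_{j\le k}\Big|\sum_{g\le j}\gamma_g\mathbb G_g\varphi\Big|.$$

By Doob's inequality, the maxima of these two martingales up to time $G$ have $L^m$ norm at most $C\sqrt{v_G/n}$. Combining this with (9) and the bound on $\nu_k$ gives
$$\mathbb P(\tau\le G)\le C(Q_G/n)^q+\sum_{k\le G}\mathbb P(|\mathbb S_k\varphi|>\delta^2/2).$$
Without subsampling, the last sum vanishes.

For *augment-subsample*, on $\{\chi_k=1\}$ split each value $\varphi(Z_{g,i})$ into $\chi_g(\varphi(Z_{g,i})-P_{t_g}\varphi)$ and $P_{t_g}\varphi$.

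Condition on the indices sampled at generation $k$. The subsample and corpus averages of the first part are averages of $n$ and $nk$ martingale differences. By (E), their coordinates have conditional moment generating functions at most $e^{Ca^2}$ at small arguments $a$. Chernoff's bound applies.

The second part is bounded, so Hoeffding's inequality applies conditionally on the corpus. Together these give $\mathbb P(|\mathbb S_k\varphi|>\delta^2/2)\le Ce^{-n/C}$, which proves (b).

### A.6 Deriving the limiting Gaussian process

Assume $\mathbb P(\tau\le G)\to0$ and $\max_{k\le G}Q_k=o(n)$. By (3), (5) and (8), $\max_{g\le G}\mathbb E|t_g|\to0$.

List the variables $\sqrt n\,\xi_k$ and, when $\rho_k>0$, $\sqrt{n/\rho_k}\,\nu_k$, for $k\le G$ in order of generation. Call them $X_1,X_2,\dots$. Their $m$-th moments are bounded by (2). We claim that, along any sequence of indices $j=j(n)$:

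- the conditional covariance of $X_j$ given its past tends to $V$ in $L^1$;
- its conditional law tends to $N(0,V)$ in probability.

For $\sqrt n\,\xi_k$, the conditional covariance is $\chi_kV(t_k)$, and Lyapunov's theorem gives the claim.

For $\nu_k$, consider the population of values $\chi_gA(\bar t_k)^{-1}\psi(Z_{g,i},\bar t_k)$ with weights $p_{k,g}/n$. Replacing $\bar t_k$ by $t_g$ changes a value by at most $C\chi_gF(Z_{g,i})|\bar t_k-t_g|$. By Hölder's inequality, this tends to zero in $L^2$, uniformly in $g$ and $i$.

After the replacement, the mean and second moment of each batch tend to $0$ and $V$ in $L^1$, uniformly in $g$. This is the conditional law of large numbers, with uniform integrability supplied by $m>2$. Averaging over $g$, the population covariance tends to $V$ in $L^1$. The population $m$-th moment is bounded in expectation.

The conditional covariance of $X_j$ is $\chi_k(1+O(1/n))$ times the population covariance. With replacement, conditional normality follows from Lyapunov's theorem. Without replacement it follows from Hájek (1960), whose theorem implies the following. The standardized mean of a simple random sample is asymptotically normal if the sample size diverges and is at most half the population size, the population variance has a positive limit, and a moment of order $m>2$ is bounded. Directions of zero limiting variance are handled by Chebyshev's inequality. This proves the claim.

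Fix $T$, and for $|a|\le T$ put
$$D_j(a)=\mathbb E\big|\mathbb E(e^{i\langle a,X_j\rangle}\mid\text{past})-e^{-a^\top Va/2}\big|.$$
The claim gives $D_j(a)=o(1)$ uniformly in $j$ and $a$. Taylor's formula gives
$$D_j(a)\le o(1)|a|^2+C|a|^{\min(m,3)}.$$
Use the second bound near $a=0$ and the first elsewhere. It follows that $D_j(a)\le\epsilon_n|a|^2$ for some $\epsilon_n\to0$. Conditioning successively, for deterministic vectors with $\sum_j|a_j|^2\le T^2$,
$$\Big|\mathbb Ee^{i\sum_j\langle a_j,X_j\rangle}-e^{-\sum_ja_j^\top Va_j/2}\Big|\le\epsilon_nT^2.\tag{11}$$

For $k\le G$, the variable $\sqrt{n/v_k}\,y_k$ is a linear combination of the $X_j$ whose squared coefficients sum to one. The same coefficients express $W_k/\sqrt{v_k}$ in terms of the $\zeta$'s and $\zeta'$'s. Thus (11) and tightness give the joint Gaussian approximation for $y$. **This step does not use $Q_{G_j}^2=o(nv_{G_j})$.** That condition, with part (a), allows us to replace $y_{G_j}$ by $\hat\theta_{G_j}$. This proves (c). ∎

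## Appendix B. Implications on workflows

We continue to take $\theta_0=0$.

### B.1 Proof of Lemma 5.2

The formula for $v_G$ follows from (10). Put $\mu_k=\max_gp_{k,g}$. Whenever $p_{k,g}>0$, we have $p_{k,g}/(p_{k,1}+\dots+p_{k,g})=\gamma_g$. Therefore
$$Q_G\le3+\sum_{k<G}\gamma_{k+1}\Big(2\sum_gp_{k,g}\gamma_g+\mu_k\Big).$$
Since $\sum_{k\ge g}\gamma_{k+1}p_{k,g}\le p_{g,g}=\gamma_g$, the double sum contributes at most $2v_G$.

Next, $\mu_{k+1}=\max\{\gamma_{k+1},(1-\gamma_{k+1})\mu_k\}$. This is at most $\mu_k$ because $\gamma$ is nonincreasing. Whichever term attains the maximum,
$$\gamma_{k+1}\mu_k\le\gamma_{k+1}^2+\mu_k-\mu_{k+1}.$$
Summing gives $Q_G\le3v_G+4\le7v_G$. Parts (b) and (c) of Theorem 5.1 finish the proof. ∎

### B.2 Proof of Lemma 5.3

By Lemma 5.2, $Q_G\le7\pi^2/6<12$ for all $G$. Theorem 5.1(b) gives $\mathbb P(\tau<\infty)\le Cn^{-q}$.

**The uniform expansion.** Put
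$$y^*=\sup_k|y_k|,\qquad f^*=\sup_kf_k,\qquad\Lambda^*=\sup_k(\Pi\Lambda)_k,\qquad R^*=\sup_{k<\tau}|R_k|\le2\delta.$$
Each of $(y^*)^2$, $\Lambda^*$ and $f^*$ has $L^q$ norm at most $C/n$. For $y^*$, apply Doob's inequality to $y_k=\sum_{g\le k}\xi_g/g$. For $\Lambda^*$, use (8) and monotone convergence. For $f^*$, note that $h_k=(1+H_k)/k$ and $q>1$, so
$$\sum_k\mathbb Ef_k^q\le Cn^{-q}.$$
This also shows that $f_k\to0$ almost surely.

For $k<\tau$, we have $R_k=(\Pi R)_k+r_k$ and
$$e_k(\hat\theta)\le4(y^*+R^*)^2\le8(y^*)^2+16\delta R^*.$$
Lemma A.2 gives
$$R^*\le\Lambda^*+8C_0(y^*)^2+f^*+16C_0\delta R^*.$$
Since $16C_0\delta\le1/2$, we conclude that $\|R^*\|_q\le C/n$.

**Convergence in $G$.** The martingale $y_k$ converges almost surely. Its Cesàro mean $(\Pi y)_k$ has the same limit, so $\eta_k\to0$. On $\{\tau=\infty\}$, (8) gives $\sum_j|r_j|/(j+1)\le\Lambda^*<\infty$, so $(\Pi R)_k$ converges too. Hence $\bar t_k$ converges, and we call its limit $\hat\theta_\infty$.

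Let $\ell=\limsup_k|\hat\theta_k-\hat\theta_\infty|\le2\delta$. Then $\limsup_ke_k(\hat\theta)\le4\ell^2$. Lemma A.2 gives $\ell\le4C_0\ell^2\le\ell/4$, so $\ell=0$.

**Convergence in $n$.** Section A.6 gives convergence of $(\sqrt n\,y_G)_{G\le K}$ for each fixed $K$. By Doob's inequality,
$$\mathbb E\sup_{G\ge K}n|y_G-y_K|^2\le C/K,$$
and the corresponding bound holds for $W$. So $\sqrt n\,y$ converges in distribution to $W$ in the supremum norm. Since $\sqrt nR^*\to0$ in probability, (1) follows. ∎

### B.3 Proof of Lemma 5.4

Subsampling adds $\sum_k\Gamma_{G,k}\rho_k\le H_G$ to the drift index of *augment*. By (10),
$$v_G=\sum_{g\le G}\frac1{g^2}+\Big(1-\frac1G\Big)+\sum_{g=2}^G\frac1{g^2}\Big(1-\frac1{g-1}\Big).$$
The last summand equals $\frac2{g^2}-\big(\frac1{g-1}-\frac1g\big)$, and telescoping gives the stated formula. If $\log G=o(\sqrt n)$, Theorem 5.1(b) verifies the conditions of Theorem 5.1(c). ∎

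### B.4 Proof of Theorem 5.5

In this proof, take $\delta=n^{-1/2}\log n$ and $\alpha=1/(2d+4)$. Let $\tau$ be the first $k$ at which $\hat\theta_k$ is not a minimizer or $|\hat\theta_k|>\delta$. Define $\chi_k,t_k,\bar t_k,\mathbb G_k$ as before. Put
$$\xi_g=A^{-1}\mathbb G_g\psi(t_g),\qquad\eta_k=\frac1k\sum_{g\le k}\xi_g,\qquad y=\Gamma\eta.$$
Doob's inequality on dyadic blocks gives $\eta^*:=\sup_kk^\alpha|\eta_k|=O_p(n^{-1/2})$.

**A uniform linearization.** For the block $2^j\le k<2^{j+1}$, let $s=(\delta2^{-j})^{2\alpha}$. Cover $\{|\theta|\le\delta\}$ by at most $Cs^{-d}$ balls of radius $\delta s$, with centers $c$ in that set. Define
$$D_k=\delta s+\max_c\frac1k\Big(\Big|\sum_{g\le k}\mathbb G_g[\psi(c)-\psi(t_g)]\Big|+\Big|\sum_{g\le k}\mathbb G_g\,\omega(\cdot;c,\delta s)\Big|\Big).$$
By condition 2, each summand is a martingale difference with second moment at most $C\delta/n$. Apply Doob's inequality and sum the second moments over the centers:
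$$\Big\|\max_{2^j\le k<2^{j+1}}D_k\Big\|_2\le\delta s+Cs^{-d/2}\Big(\frac{\delta}{n2^j}\Big)^{1/2}\le C\delta s.$$
The last step uses $\delta2^{-j}=s^{d+2}$ and $n^{-1/2}\le\delta$. Summing over $j$, we find that $D^*=\sup_kk^\alpha D_k$ satisfies
$$\|D^*\|_2\le C\delta^{1+2\alpha}=o(n^{-1/2}).$$

Let $k\le\tau$ and $|\theta|\le\delta$, and let $-\Psi$ be any subgradient of $\mathbb C_kL$ at $\theta$. It is an average of subgradients of the individual losses. So, for the nearest center $c$,
$$|\Psi-\mathbb C_k\psi(c)|\le\mathbb C_k\omega(\cdot;c,\delta s).$$
Conditions 1 and 2 now give, with a deterministic $\epsilon_n\to0$,
$$\big|A^{-1}\Psi-(\bar t_k-\theta+\eta_k)\big|\le CD_k+\frac{\epsilon_n}k\sum_{g\le k}|\theta-t_g|.\tag{12}$$

**Stability.** For $k<\tau$, put
$$u_k=\hat\theta_k-\bar t_k,\qquad r_k=u_k-\eta_k,\qquad B_k=\max_{j\le k}j^\alpha|u_j|.$$
By (10), $\hat\theta_k=u_k+\sum_{j<k}u_j/(j+1)$. Hence $|\hat\theta_k-\hat\theta_{g-1}|\le CB_kg^{-\alpha}$ for $g\le k$. Taking $\theta=\hat\theta_k$ and $\Psi=0$ in (12) yields
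$$k^\alpha|r_k|\le CD^*+C\epsilon_nB_k.$$
For large $n$, this implies $B_k\le C(\eta^*+D^*)$ for all $k<\tau$. Substituting back,
$$\sup_{k<\tau}|\hat\theta_k-y_k|\le C\sup_{k<\tau}k^\alpha|r_k|=o_p(n^{-1/2}).$$

**No exit.** If $\tau=k<\infty$, then $|\bar t_k|\le C(\eta^*+D^*)$. By (12), every subgradient at a point of the sphere $|\theta|=\delta$ equals
$$A\theta+O(\eta^*+D^*+\epsilon_n\delta).$$
This error bound is $o_p(\delta)$ and does not depend on $k$. Outside an event of vanishing probability, all these subgradients have positive inner product with $\theta$. Convexity then implies that a minimizer exists and that every minimizer lies inside the sphere, contradicting $\tau=k$. Thus $\mathbb P(\tau<\infty)\to0$.

On $\{\tau=\infty\}$ we have $u_k=O(k^{-\alpha})$, so $\hat\theta_k$ converges. Finally, condition 3 and $|t_g|\le\delta\to0$ allow us to repeat the arguments for $y$ in Sections A.6 and B.2. This proves (1). ∎

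### B.5 Proof of Lemma 5.6

The event $\{\tau<\infty\}$ contributes $O(n^{1-q})=o(1)$ to $n\mathbb E\mathcal R(\hat\theta_G)$, uniformly in $G$. On its complement,
$$n|\mathcal R(\hat\theta_G)|\le Cn\big((y^*)^2+(R^*)^2\big).$$
The right side is uniformly integrable. Indeed, $n(y^*)^2$ is bounded in $L^q$, and $n\mathbb E(R^*)^2\le Cn^{1-\min(q,2)}\to0$ because $R^*$ is bounded.

By (1), it follows that $n\mathbb E\mathcal R(\hat\theta_G)-v_G\operatorname{Tr}(BV)\to0$ along every sequence $G=G(n)$. This is uniform convergence in $G$. Dividing by the case $G=1$ proves the lemma. ∎

### B.6 Proof of Lemma 5.7

Let $z=(a,b)$. Under $P_\theta$, let $b$ be uniform on $\{\frac12,\frac32\}$, and let
$$a=\theta+\frac{1-b}b+\varepsilon,$$
with $\varepsilon\sim N(0,1)$ independent of $b$. This is an exponential family with natural parameter $\theta$ and sufficient statistic $a-(1-b)/b$.

Take $L=b(a-\theta)^2/2$, so that $\psi=b(a-\theta)$. At the generating parameter, $\psi=1-b+b\varepsilon$. Thus $A\equiv1$, $V=3/2$ and $\operatorname{Cov}(\psi,1-b)=1/4$. Assumptions 1–3 and (E) hold, with $m$ arbitrary.

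**Discard.** The increments $\hat\theta_k-\hat\theta_{k-1}$ are iid copies of $(1-\bar b+\overline{b\varepsilon})/\bar b$, where bars denote batch means. Their mean is
$$\mathbb E(1/\bar b)-1=\frac1{4n}+O(n^{-3/2}).$$
Their variance is $(V+o(1))/n$, and their fourth moment is $O(n^{-2})$. Lyapunov's theorem gives the first claim.

**Augment-subsample.** Take $q\ge4$. Here $\max_{k\le G}Q_k=O(\sqrt n)$. Theorem 5.1 and (3) give $\mathbb P(\tau\le G)\to0$ and $\max_{g\le G}\|t_g\|_4=O(n^{-1/2})$. Section A.6 gives
$$\sqrt n\,y_G\xrightarrow{d}N\big(0,(\pi^2/2-2)V\big).$$
It remains to evaluate $R_G$.

Put
$$\beta_k=1-\mathbb T_kb,\qquad J_k=\frac1k\sum_{g\le k}(\mathbb G_gb)(t_g-\bar t_k).$$
The function $\Psi_k$ is affine with slope $-(1-\beta_k)$, and $\Psi_k(\bar t_k)=\eta_k+J_k$ when $\chi_k=1$. So, for $k<\tau$,
$$r_k=\frac{\eta_k\beta_k+J_k}{1-\beta_k},\qquad1-\beta_k\ge\frac12.$$

On this event, $\eta_k-\nu_k$ and $\beta_k+\mathbb S_kb$ equal averages of $k$ martingale differences, and these averages have $L^4$ norm $O((nk)^{-1/2})$. Splitting $J_k$ into its $t_g$ and $\bar t_k$ parts gives $\|J_k\|_1=O(n^{-1}k^{-1/2})$. Therefore
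$$\big\|(r_k+\nu_k\mathbb S_kb)\,1\{k<\tau\}\big\|_1=O(n^{-1}k^{-1/2}+n^{-3/2}).\tag{13}$$

Given everything preceding the $k$-th subsample, the mean of $-\nu_k\mathbb S_kb$ is
$$\chi_k\,\frac{\rho_k}n\,\frac{nk}{nk-1}\operatorname{Cov}_{\mathbb C_k}\big(\psi(\bar t_k),1-b\big).$$
On $\{\chi_k=1\}$, this covariance differs from $1/4$ by $O(n^{-1/2})$ in $L^1$. To see this, replace $\bar t_k$ by $t_g$ in batch $g$ and use the conditional variances of the batch averages. The conditional mean is therefore $\chi_k/(4n)$, up to an $L^1$ error of the order in (13).

After subtracting their conditional means, the variables $\nu_k\mathbb S_kb$ are orthogonal and have $L^2$ norm $O(1/n)$. By (10),
$$\sum_k\Gamma_{G,k}=H_G,\qquad\sum_k\Gamma_{G,k}^2\le2,\qquad\sum_k\Gamma_{G,k}k^{-1/2}\le C.$$
On $\{\tau>G\}$, we conclude that
$$R_G=\sum_k\Gamma_{G,k}r_k=\frac{H_G}{4n}+O_p\Big(\frac1n+\frac{H_G}{n^{3/2}}\Big).$$
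Hence $\sqrt nR_G\to s/4$ in probability, which proves the second claim. ∎
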